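\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tcolorbox,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\KL}{D_{\rm KL}^{\rm sym}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}

\title[The Price of a Fixed Reference and the Value of Resampling]{Minimax Guarantees for Decision-dependent Convex Optimization with Known Densities: The Price of a Fixed Reference and the Value of Resampling}
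\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider nonsmooth convex optimization under decision-dependent uncertainty. The density is known, its symmetric Kullback--Leibler divergence grows at most quadratically with the distance between decisions, and the loss is a bounded, mean-square Lipschitz black box. Wang, Chakraborty, and Shanbhag solve such problems by drawing all scenarios from one reference density, at a cost that scales with a uniform bound $M$ on the likelihood ratio. We determine whether this factor is necessary and how often one must resample to avoid it. Normalize the problem constants, and allow $T$ rounds of sampling and a budget of $N$ scenarios and $N$ evaluations in dimension $n$. We prove that the minimax error is of order $T^{-2}(\log N)^{-1/2}$ whenever $CT^3\log^2N\le n\le N^{1/C}$, where $C$ is universal. If the loss depends on the scenario alone, the order is $T^{-2}(\log N)^{-1}$ whenever $CT^5\log^2N\le n\le N^{1/C}$. The lower bounds cover all randomized schemes and all sampling distributions. In particular, already in dimension $\cO(\log^2M)$, every scheme with a fixed reference needs a worst-case budget of $\Omega(M)$ to reach an accuracy of order $(\log M)^{-1/2}$. In contrast, a clipped version of the estimator of Wang et al.\ yields an $\varepsilon$-solution from $\cO(\varepsilon^{-1/2})$ rounds and $\cO(n^2\varepsilon^{-2})$ evaluations, with no bound on the likelihood ratio.
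\end{abstract}
\maketitle

\section{Introduction}
Consider the decision-dependent stochastic program
\begin{equation}\label{prob}
\min_{x\in X}\ f(x),\qquad\text{where } f(x)\triangleq\int_\Xi \hat F(x,\xi)\,p(\xi\mid x)\,d\xi .
\end{equation}
Here $X\subset\R^n$ is compact and convex, $f$ is convex but possibly nonsmooth, the density $p_x\triangleq p(\bullet\mid x)$ is known, and the loss $\hat F$ can only be evaluated. This is the situation when a decision controls the input distribution of a simulator. Scenarios generated for one decision can then be reweighted to serve another. We study two questions about this reuse: (i) what it costs to rely on a single sampling distribution, and (ii) how many times the sampling distribution has to be changed.

\subsection{Optimization by a change of measure}
Likelihood ratios have long been used to move the decision from the distribution into the integrand~\cite{RS93}. Given a reference density $\tilde p$, one writes $f(x)=\E_{\tilde p}[\hat F(x,\xi)p_x(\xi)/\tilde p(\xi)]$. Wang, Chakraborty, and Shanbhag~\cite[Section 3.1]{WCS} combine this identity with their exponentially-shifted Gaussian smoothing ({\bf esGs}) estimator. They assume that $|\hat F|\le M_f$, that $\hat F$ is $\hat L_f$-Lipschitz in $L^2(\tilde p)$, that the symmetric Kullback--Leibler (KL) divergence between $p_x$ and $p_y$ is at most $L_\xi^2\|x-y\|^2$, and that $p_x\le M\tilde p$. On a set of diameter $D$, their Proposition~3.3 and Corollary~4.1 lead to
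\begin{equation}\label{eq:wcs}
\cO\big(n^2(M^2\hat L_f^2+MM_f^2L_\xi^2)D^2\varepsilon^{-2}\big)
\end{equation}
evaluations for an $\varepsilon$-solution.

Every reference has $M\ge\int\sup_xp_x(\xi)\,d\xi$, and this integral can grow faster than any power of $n$. There is reason to hope that the factor is an artifact. For a single target with a concentrated log-likelihood ratio, the cost of importance sampling is governed by the KL divergence~\cite{CD18}, which is bounded on $X$. Large weights can be truncated~\cite{Ion08}, and convexity often removes the need to estimate $f$ everywhere.

\begin{tcolorbox}
{\bf Challenge I.} Can a better estimator or a better reference remove $M$ from \eqref{eq:wcs} while all scenarios are still drawn from one distribution?
\end{tcolorbox}

\subsection{Rounds of sampling}
The alternative is to replace the reference occasionally. Policy optimization methods alternate in this way between sampling and optimizing a reweighted surrogate~\cite{LeR16,PPO,POIS}. The number of deployments has been studied for linear Markov decision processes~\cite{Hua22} and for performatively stable points~\cite{MD20,DX23}. For the latter, Farina and Perdomo~\cite{FP26} recently obtained nearly tight bounds at high accuracy. These bounds concern unknown distributions, as does the recent zeroth-order work~\cite{Liu26}.

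Round lower bounds are also available for parallel~\cite{Nem94,DG20} and distributed~\cite{AS15} convex optimization, but they do not apply directly to \eqref{prob}. Within a round, our schemes evaluate the loss with full adaptivity, so one round is enough when $p_x$ does not depend on $x$. Any obstruction must therefore come from a density that the scheme knows completely.

\begin{tcolorbox}
{\bf Challenge II.} What is the smallest error attainable in \eqref{prob} with $T$ rounds of sampling and a budget of $N$ scenarios and evaluations?
\end{tcolorbox}

\begin{table}[htb]
\small\centering
\caption{Worst-case complexity of an $\varepsilon$-solution for normalized instances}
\begin{tabular}{lccc}
\hline
Result & Rounds & Budget & Regime\\ \hline
Wang et al.~\cite{WCS} & $1$ & $\cO(M^2n^2\varepsilon^{-2})$ & $p_x\le M\tilde p$\\
Corollary~\ref{cor:main}(a) & $1$ & $\Omega(M)$ & $\varepsilon\asymp(\log M)^{-1/2}$, $n\ge C\log^2M$\\
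Corollary~\ref{cor:upper} & $\cO(\varepsilon^{-1/2})$ & $\cO(n^2\varepsilon^{-2})$ & all $n$, no ratio bound\\
Corollary~\ref{cor:main}(c) & $\tilde\Omega(\varepsilon^{-1/2})$ & any polynomial & $n=\lceil\varepsilon^{-2}\rceil$\\ \hline
\end{tabular}
\end{table}

\subsection{Contributions.} The statements below are made under Assumption~\ref{asm}, with the constants normalized to one.

\begin{enumerate}[label=\textbf{\Roman*.},wide,labelindent=0pt,itemsep=4pt]
\item {\bf \underline{The price of a fixed reference.}} We answer Challenge I in the negative. In dimension $\cO(\log^2M)$, there are instances satisfying Assumption~3.1 of~\cite{WCS} on which every one-round scheme needs a budget of $\Omega(M)$ for an accuracy of order $(\log M)^{-1/2}$. If $M$ is unrestricted and $n\ge C\varepsilon^{-4}$, one round requires a budget of $\exp(\Omega(\varepsilon^{-2}))$.

\item {\bf \underline{Removing the likelihood-ratio bound.}} An accelerated scheme based on a clipped {\bf esGs} estimator uses $\cO(\varepsilon^{-1/2})$ reference densities and $\cO(n^2\varepsilon^{-2})$ evaluations. The number of rounds is that of smooth convex optimization, although $f$ may be nonsmooth.

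\item {\bf \underline{The minimax trade-off.}} For $CT^3\log^2N\le n\le N^{1/C}$, the minimax error is $\Theta(T^{-2}(\log N)^{-1/2})$. The same scheme attains it with a higher clipping level.

\item {\bf \underline{Losses that depend on the scenario alone.}} For such losses and $CT^5\log^2N\le n\le N^{1/C}$, the minimax error is $\Theta(T^{-2}(\log N)^{-1})$. The lower bound already holds for minimizing the probability of an unknown event. The matching scheme is not computationally efficient.
\end{enumerate}

\medskip
Section~\ref{sec:est} specifies the model and analyzes the clipped estimator. Sections~\ref{sec:upper} and~\ref{sec:lower} contain the upper and lower bounds, and Section~\ref{sec:minimax} combines them.

\medskip
\noindent{\em Notation.} We write $\|\cdot\|$ for the Euclidean norm, $\B$ for its unit ball, $\Pi_X$ for the projection onto $X$, and $t_+\triangleq\max\{t,0\}$. A solution of \eqref{prob} is denoted by $x^*$, and $f^*\triangleq f(x^*)$. For a Lipschitz function $\varphi$, we set $\varphi_\eta(x)\triangleq\E[\varphi(x-Z)]$ with $Z\sim\mathcal N(0,\eta^2I)$. Densities are taken with respect to a fixed measure on $\Xi$, all functions are jointly measurable, and $\KL(p,p')\triangleq\int(p-p')\log(p/p')$. The letters $c,C$ denote positive universal constants.

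\section{The clipped exponentially-shifted Gaussian smoothing estimator}\label{sec:est}
We first describe the problem class and the admissible schemes. We then show that clipping the likelihood ratio causes a gradient bias that is at most proportional to the distance from the point of sampling.

\subsection{Assumptions and sampling rounds}
\begin{assumption}\label{asm}
The set $X$ is compact and convex with diameter at most $D$, and the following hold for all $x,y,z\in\R^n$.
\begin{enumerate}[label=(\alph*)]
\item $p_x>0$ on $\Xi$ and $\KL(p_x,p_y)\le L_\xi^2\|x-y\|^2$.
\item $|\hat F|\le M_f$ and $\|\hat F(x,\bullet)-\hat F(y,\bullet)\|_{L^2(p_z)}\le\hat L_f\|x-y\|$.
\item $f$ is convex on $X+\rho\B$ for a given $\rho>0$.
\end{enumerate}
\end{assumption}
We set $L_0\triangleq\hat L_f+M_fL_\xi$. Pinsker's inequality gives $\int|p_x-p_y|\le L_\xi\|x-y\|$, so $f$ is $L_0$-Lipschitz. An instance is \emph{normalized} if $X\subseteq\B$ and Assumption~\ref{asm} holds with $M_f=L_\xi=\hat L_f=1$. A loss is \emph{decision-free} if $\hat F(x,\xi)=h(\xi)$.

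\begin{remark}
The Lipschitz condition in (b) holds if every $\hat F(\bullet,\xi)$ is $\hat L_f$-Lipschitz. The conditions of~\cite{WCS} recalled above \eqref{eq:wcs} imply it with $\sqrt M\hat L_f$ in place of $\hat L_f$. Our hard instances satisfy both versions with $\hat L_f=1$. Convexity is imposed only near $X$, because a bounded convex function on $\R^n$ is constant. We read the convexity assumption of~\cite{WCS} in the same way.
\end{remark}

\begin{definition}[{\bf $(T,N)$-scheme}]
A $(T,N)$-scheme knows $X$, $p$, and the constants in Assumption~\ref{asm}, but not $\hat F$. It runs for at most $T$ rounds. At the start of a round, it generates a batch of scenarios by an arbitrary randomized rule based on its past observations. During the round, it evaluates $\hat F(x,\xi)$ sequentially and adaptively, at any $x\in\R^n$ and any scenario generated so far. It uses at most $N$ scenarios and at most $N$ evaluations in total, and returns some $\hat x\in X$. We call $N$ its budget.
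\end{definition}

A method with a fixed reference, such as that of~\cite[Section 3.1]{WCS}, is a one-round scheme because its scenarios can be drawn in advance.

\subsection{Properties of the clipped function}
For a level $\tau\ge2$ and an anchor $y\in\R^n$, define
\[
F^y(x,\xi)\triangleq\hat F(x,\xi)\min\Big\{\frac{p_x(\xi)}{p_y(\xi)},\tau\Big\},\qquad f^y(x)\triangleq\E_{\xi\sim p_y}[F^y(x,\xi)],\qquad \beta\triangleq\frac{2L_0L_\xi}{\sqrt{\log\tau}}.
\]

\begin{lemma}\label{lem:clip}
Suppose Assumption~\ref{asm} holds. Then the following hold.
\begin{enumerate}[label=(\alph*)]
\item $|f(x)-f^y(x)|\le 2M_fL_\xi^2\|x-y\|^2/\log\tau$ for all $x$.
\item $\|F^y(x,\bullet)-F^y(x',\bullet)\|_{L^2(p_y)}\le\sqrt\tau L_0\|x-x'\|$ for all $x,x'$.
\item $\|\nabla(f-f^y)(x)\|\le\beta\|x-y\|$ for almost every $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\cT_x\triangleq\{p_x>\tau p_y\}$. The integrand $(p_x-p_y)\log(p_x/p_y)$ is nonnegative everywhere and is at least $\frac12p_x\log\tau$ on $\cT_x$. Hence
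\begin{equation}\label{eq:tail}
p_x(\cT_x)\le 2L_\xi^2\|x-y\|^2/\log\tau .
\end{equation}
The claim follows because $f(x)-f^y(x)=\int\hat F(x,\bullet)\,r_x$, where $r_x\triangleq(p_x-\tau p_y)_+\le p_x1_{\cT_x}$.

(b) Since $\log(a/b)\ge1-b/a$ for $a\ge b>0$,
\begin{equation}\label{eq:chi}
\int\frac{(p_x-p_{x'})^2}{\max\{p_x,p_{x'}\}}\le L_\xi^2\|x-x'\|^2 .
\end{equation}
For such $a,b$, the difference $\min\{a,\tau\}-\min\{b,\tau\}$ is at most $a-b$ and also at most $\tau(1-b/a)$. Its square is therefore at most $\tau(a-b)^2/a$. By \eqref{eq:chi}, the clipped ratio $\omega_x\triangleq\min\{p_x/p_y,\tau\}$ satisfies $\|\omega_x-\omega_{x'}\|_{L^2(p_y)}\le\sqrt\tau L_\xi\|x-x'\|$. Moreover, $\omega_x^2p_y\le\tau p_x$. It remains to apply the triangle inequality to
\[
F^y(x,\bullet)-F^y(x',\bullet)=\big(\hat F(x,\bullet)-\hat F(x',\bullet)\big)\omega_x+\hat F(x',\bullet)(\omega_x-\omega_{x'}).
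\]

(c) We have $|r_x-r_{x'}|\le|p_x-p_{x'}|$, and the left side vanishes outside $\cT_x\cup\cT_{x'}$. On this union, $\max\{p_x,p_{x'}\}\le p_x1_{\cT_x}+p_{x'}1_{\cT_{x'}}$. The Cauchy--Schwarz inequality and \eqref{eq:chi} give
\begin{align*}
|(f-f^y)(x)-(f-f^y)(x')|&\le\int|\hat F(x,\bullet)-\hat F(x',\bullet)|\,r_x+M_f\int|r_x-r_{x'}|\\
&\le L_0\|x-x'\|\sqrt{p_x(\cT_x)+p_{x'}(\cT_{x'})}.
\end{align*}
Thus $f-f^y$ is Lipschitz. At a point $x$ of differentiability, apply \eqref{eq:tail} and let $x'\to x$.
\end{proof}

\subsection{Bias and moment bounds}
Let $V\sim\mathcal{E}xp(1)$, $Z\sim\mathcal N(0,\eta^2I)$, and $\xi$ be independent. The {\bf esGs} estimator of an integrand $F$ has the components
\[
\tfrac1{\eta\sqrt{2\pi}}\big[F(x_i+\eta\sqrt{2V},x^{-i}-Z^{-i},\xi)-F(x_i-\eta\sqrt{2V},x^{-i}-Z^{-i},\xi)\big],\qquad i=1,\dots,n,
\]
where $x^{-i}$ collects the coordinates other than the $i$th. If $F$ is $L$-Lipschitz in $L^2(\xi)$, this estimator has mean $\nabla(\E F)_\eta(x)$ and second moment at most $4nL^2/\pi$ \cite[Propositions 2.4 and 2.5]{WCS}. Let $g(x;y)$ denote the estimator for $F=F^y$ and $\xi\sim p_y$. It uses one scenario and $2n$ evaluations.

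\begin{proposition}\label{prop:est}
Suppose Assumption~\ref{asm} holds. Let $\nu\triangleq\eta\sqrt n$, $\sigma^2\triangleq4n\tau L_0^2/\pi$, and $\zeta\triangleq2L_0\nu(1+D/\rho)$. Then for all $x,x',y\in X$,
\begin{gather}
\E\|g(x;y)\|^2\le\sigma^2,\qquad\|\E g(x;y)-\nabla f_\eta(x)\|\le\beta(\|x-y\|+\nu),\label{eq:est}\\
f(x)-f(x')\le\ip{\nabla f_\eta(x)}{x-x'}+\zeta.\label{eq:cvx}
\end{gather}
\end{proposition}
\begin{proof}
The moment bound follows from Lemma~\ref{lem:clip}(b). The bias equals $\E[\nabla(f^y-f)(x-Z)]$, so Lemma~\ref{lem:clip}(c) and $\E\|Z\|\le\nu$ complete the proof of \eqref{eq:est}. The inequality $f(x-Z)-f(x'-Z)\le\ip{\nabla f(x-Z)}{x-x'}$ holds almost surely on $\{\|Z\|\le\rho\}$. On the complement, which has probability at most $\nu/\rho$, it fails by at most $2L_0D$. Taking expectations and using $|f_\eta-f|\le L_0\nu$ gives \eqref{eq:cvx}.
\end{proof}

\section{Nonsmooth convex optimization with few sampling rounds}\label{sec:upper}
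We present two schemes. The first applies to general losses and uses the gradient bound in Lemma~\ref{lem:clip}(c). The second applies to decision-free losses and uses the bound on values in Lemma~\ref{lem:clip}(a), which depends more favorably on $\tau$.

\subsection{An accelerated scheme for general losses}
We follow the accelerated extragradient and sliding approach of~\cite{MS13,Lan16,Kov22}. The closest variant, by Kovalev et al.~\cite{Kov22}, assumes a smooth convex surrogate and a smooth remainder. Neither $f^y$ nor $f-f^y$ need be smooth or convex, so we give a separate analysis.

Fix positive integers $S,K$, a scalar $\lambda>0$, and $x_0=z_0\in X$. For $t=1,\dots,S$, let $\alpha_t\triangleq2/(t+1)$ and $c_t(u)\triangleq(1-\alpha_t)x_{t-1}+\alpha_tu$, and perform two steps.
\begin{enumerate}[label=\emph{Step \arabic*.},wide,labelindent=0pt,itemsep=3pt]
\item Draw $K$ independent scenarios from $p_y$, where $y=c_t(z_{t-1})$. Set $u_1=z_{t-1}$. For $i=1,\dots,K$, use the $i$th scenario to form $G_i=t\,g(c_t(u_i);y)$, and let
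\[
u_{i+1}=\argmin_{u\in X}\Big\{\ip{G_i}{u}+\tfrac\lambda2\|u-z_{t-1}\|^2+\tfrac{\lambda K}2\|u-u_i\|^2\Big\}.
\]
This update is one projection. Set $x_t=\frac1K\sum_{i=1}^Kc_t(u_i)$.
\item Draw $\tilde x_1,\dots,\tilde x_K$ independently and uniformly from the list $c_t(u_1),\dots,c_t(u_K)$, and one scenario from each $p_{\tilde x_k}$. Set $H=\frac tK\sum_{k=1}^Kg(\tilde x_k;\tilde x_k)$ and $z_t=\Pi_X[z_{t-1}-H/(6\lambda)]$.
\end{enumerate}
Each step is one round with a single reference density, which in Step~2 is a mixture. The last Step~2 is not needed to compute $x_S$. The output $x_S$ therefore comes from a $(2S-1,4nSK)$-scheme.

\begin{proposition}[{\bf Rate for general losses}]\label{prop:upper}
Suppose Assumption~\ref{asm} holds. Let $\lambda=6\beta+\sigma S^{3/2}/(2D\sqrt K)$, and choose $\eta>0$ so that $2\beta\nu D+S\zeta\le\sigma D/\sqrt{SK}$. Then
\[
\E[f(x_S)-f^*]\le\frac{72L_0L_\xi D^2}{S^2\sqrt{\log\tau}}+7L_0D\sqrt{\frac{n\tau}{SK}} .
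\]
\end{proposition}
\begin{proof}
Fix $t$, and write $z=z_{t-1}$, $z^+=z_t$, $A_t=t(t+1)/2$, $\nabla_i=t\nabla f_\eta(c_t(u_i))$, and
\[
U^2=\tfrac1K\textstyle\sum_{i=1}^K\|u_i-z\|^2,\qquad Q=\|z^+-z\|.
\]
Apply \eqref{eq:cvx} to $c_t(u_i)$ and $c_t(x^*)$, multiply by $A_t$, and average over $i$. Since $f$ is convex on $X$, $A_t\alpha_t=t$, and $A_t(1-\alpha_t)=A_{t-1}$, we obtain
\begin{equation}\label{eq:step}
A_t(f(x_t)-f^*)-A_{t-1}(f(x_{t-1})-f^*)\le R_t+A_t\zeta,
\end{equation}
where
\[
R_t\triangleq\frac1K\sum_i\ip{\nabla_i}{u_i-z^+}+\Big\langle\frac1K\sum_i\nabla_i,\ z^+-x^*\Big\rangle .
\]
By the optimality of $u_{i+1}$ and Young's inequality, every $u\in X$ satisfies
\[
\ip{G_i}{u_i-u}+\tfrac\lambda2\|u_{i+1}-z\|^2\le\tfrac\lambda2\|u-z\|^2+\tfrac{\lambda K}2\big(\|u-u_i\|^2-\|u-u_{i+1}\|^2\big)+\tfrac{\|G_i\|^2}{2\lambda K}.
\]
We take $u=z^+$, average, and use $u_1=z$. Together with the optimality condition for $z^+$, this gives
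\begin{align}
\frac1K\sum_i\ip{G_i}{u_i-z^+}&\le\lambda Q^2-\frac\lambda2U^2+\frac1{2\lambda K^2}\sum_i\|G_i\|^2,\label{eq:inner}\\
\ip{H}{z^+-x^*}&\le3\lambda\big(\|z-x^*\|^2-\|z^+-x^*\|^2-Q^2\big).\label{eq:outer}
\end{align}

Now write $G_i=\nabla_i+b_i+e_i$ and $H=\frac1K\sum_i\nabla_i+b'+e'$, where $b_i,b'$ are conditional biases and $e_1,\dots,e_K,e'$ are martingale differences. The $i$th scenario is independent of $u_i$ given the preceding rounds, so \eqref{eq:est} applies conditionally. As $t\alpha_t\le2$, it yields $\|b_i\|\le2\beta\|u_i-z\|+t\beta\nu$ and $\|b'\|\le t\beta\nu$. The contribution of the biases to $R_t$ is thus at most
\[
2\beta U(U+Q)+2t\beta\nu D\le3\beta U^2+\beta Q^2+2t\beta\nu D.
\]
With $\bar e=\frac1K\sum_ie_i$, the contribution of the noise is
\[
-\frac1K\sum_i\ip{e_i}{u_i-z}-\ip{e'}{z-x^*}+\ip{\bar e-e'}{z^+-z}.
\]
The first two terms have mean zero. The third is at most $\lambda Q^2+\|\bar e-e'\|^2/(4\lambda)$, and $\E\|\bar e-e'\|^2\le2t^2\sigma^2/K$. We add these bounds to \eqref{eq:inner} and \eqref{eq:outer}. Since $\lambda\ge6\beta$, the coefficients of $U^2$ and $Q^2$ are nonpositive, and hence
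\[
\E R_t\le3\lambda\,\E\big[\|z_{t-1}-x^*\|^2-\|z_t-x^*\|^2\big]+\frac{t^2\sigma^2}{\lambda K}+2t\beta\nu D.
\]
Summing \eqref{eq:step} and dividing by $A_S$ gives
\[
\E[f(x_S)-f^*]\le\frac{6\lambda D^2}{S^2}+\frac{S\sigma^2}{\lambda K}+2\beta\nu D+S\zeta\le\frac{36\beta D^2}{S^2}+\frac{6\sigma D}{\sqrt{SK}}.
\]
The claim follows from the definitions of $\beta$ and $\sigma$.
\end{proof}

The choice $\tau=2$ gives the following statement.
\begin{corollary}\label{cor:upper}
Under Assumption~\ref{asm}, an expected error of $\varepsilon$ is attained with $T=\cO(1+D\sqrt{L_0L_\xi/\varepsilon})$ rounds and a budget of $\cO(nT+n^2L_0^2D^2\varepsilon^{-2})$.
\end{corollary}

\subsection{Decision-free losses}
When $\hat F=h$, one evaluation determines the whole function $F^y(\bullet,\xi)$. We use this to emulate the accelerated proximal point method~\cite{Gul92}. Define
\[
\Psi_y(x)\triangleq f(x)+\tfrac\lambda2\|x-y\|^2,\qquad P(y)\triangleq\argmin_{x\in X}\Psi_y(x),\qquad\Gamma_y(x)\triangleq\sqrt{\tfrac2\lambda\big(\Psi_y(x)-\Psi_y(P(y))\big)} .
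\]
The map $P$ is nonexpansive, and $\|x-P(y)\|\le\Gamma_y(x)$ for $x\in X$. We need a consequence of \cite[Proposition 2]{SLB11}, applied with a zero smooth part. If $x_{-1}=x_0,x_1,\dots,x_S\in X$ and $y_k=x_k+\frac{k-1}{k+2}(x_k-x_{k-1})$, then
\begin{equation}\label{eq:slb}
f(x_S)-f^*\le\frac{2\lambda}{(S+1)^2}\Big(\|x_0-x^*\|+3\sum_{k=1}^Sk\,\Gamma_{y_{k-1}}(x_k)\Big)^2 .
\end{equation}
Solving the proximal problems one at a time would lose a factor $\log T$ in the number of rounds. To avoid this, we refine several consecutive iterates together, as in waveform relaxation~\cite{LRS82}.

\begin{proposition}[{\bf Rate for decision-free losses}]\label{prop:upper0}
If $N\ge(2nT)^C$, there is a $(T,N)$-scheme with $\E[f(\hat x)-f^*]\le C/(T^2\log N)$ on every normalized instance with a decision-free loss.
\end{proposition}
\begin{proof}
Set $\tau=N^{1/8}$, $\gamma=1/\tau$, $\mu=2/\log\tau\le1$, $\lambda=10^5\mu$, and $K=\lfloor N/T^2\rfloor$. Let $X_\gamma\subseteq X$ be a $\gamma$-net with at most $(3/\gamma)^n$ points.

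\emph{(i) One refinement.} Given an anchor $a\in X$, draw $K$ scenarios from $p_a$, and let $\hat f^a$ be the sample mean of $F^a$. For a center $y\in3\B$, which may be chosen after sampling, let $a^+$ minimize $\hat f^a(x)+\frac\lambda2\|x-y\|^2$ over $X_\gamma$. We will perform at most $T^2$ such refinements. By Hoeffding's inequality, all of them satisfy $\max_{X_\gamma}|\hat f^a-f^a|\le\gamma$, except on an event of probability at most
\[
2T^2(3/\gamma)^n\exp\big(-K\gamma^2/(2\tau^2)\big)\le1/N.
\]
We work outside this event. Lemma~\ref{lem:clip}(a) then gives $|\hat f^a(x)-f(x)|\le\mu\|x-a\|^2+\gamma$ on $X_\gamma$. Compare $a^+$ with a net point nearest to $P(y)$. Since $\Psi_y+\mu\|\bullet-a\|^2$ is Lipschitz on $X$ with a universal constant, there is a universal $C'$ with
\[
\tfrac\lambda2\Gamma_y(a^+)^2\le\mu\|a^+-a\|^2+\mu\|P(y)-a\|^2+C'\gamma\le2\mu\Gamma_y(a^+)^2+3\mu\|a-P(y)\|^2+C'\gamma .
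\]
Rearranging, and taking $C$ large enough, we obtain
\begin{equation}\label{eq:contract}
\Gamma_y(a^+)\le\tfrac1{100}\|a-P(y)\|+T^{-4}.
\end{equation}

\emph{(ii) A window of iterates.} Let $\ell=\lceil\log_2(T+1)\rceil\le T$, and suppose that $x_{k-1},x_k$ have been fixed. We produce the next $\ell$ iterates in $\ell$ rounds. Put $x_j^0=x_k$ for $1\le j\le\ell$, and put $x_{-1}^r=x_{k-1}$ and $x_0^r=x_k$ for all $r$. In round $r=1,\dots,\ell$, first draw the scenarios for the anchors $x_1^{r-1},\dots,x_\ell^{r-1}$. Then, for $j=1,\dots,\ell$, let $x_j^r$ be the refinement with anchor $x_j^{r-1}$ and center
\[
y=x_{j-1}^r+\tfrac{k+j-2}{k+j+1}\big(x_{j-1}^r-x_{j-2}^r\big).
\]
Let $\bar x_j$ be the sequence obtained from $x_{k-1},x_k$ by the same recursion with the exact map $P$, and let $E_j^r=\|x_j^r-\bar x_j\|$. We show by induction that
\[
E_j^r\le B_j^r\triangleq4^j\big(2\cdot16^{-r}+T^{-4}\big).
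\]
This is clear if $r=0$ or $j\le0$. Otherwise, the induction hypothesis gives
\[
\|P(y)-\bar x_j\|\le2E_{j-1}^r+E_{j-2}^r\le\tfrac9{16}B_j^r\qquad\text{and}\qquad E_j^{r-1}\le16B_j^r .
\]
By \eqref{eq:contract}, $\Gamma_y(x_j^r)\le(\frac{17}{100}+\frac14)B_j^r\le\frac7{16}B_j^r$. The triangle inequality now gives $E_j^r\le B_j^r$. Finally, fix $x_{k+j}=x_j^\ell$ for $1\le j\le\ell$. Since $T\le2^\ell\le4T$, these iterates satisfy $\Gamma_{y_{k+j-1}}(x_{k+j})\le B_\ell^\ell\le18/T^2$.

\emph{(iii) Conclusion.} We run $\lfloor T/\ell\rfloor$ windows. This produces $S\in[T/2,T]$ iterates in $S$ rounds, with a budget of $S\ell K\le N$. By \eqref{eq:slb}, $f(x_S)-f^*\le8\cdot56^2\lambda/T^2$. The exceptional event adds at most $2/N$ to the expected error.
\end{proof}

\section{Lower bounds}\label{sec:lower}
Both constructions hide a sequence of codewords $v_1,\dots,v_{T+1}$. Information about $v_{j+1}$ is stored in scenarios labelled by $v_j$. The density treats all labels alike, so the relevant scenarios are hard to find until $v_j$ is known. Each round therefore reveals only one codeword.

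The objectives are chain functions in the tradition of Nesterov~\cite{Nes04}, with hidden directions and flat regions as in~\cite{Nem94,WS16}. The main task is to realize them as expectations under a known density that satisfies the KL condition.

\subsection{Preliminaries}
Let $N\ge\max\{T,3\}$. Throughout this section,
\[
m=T+1,\quad\delta=\frac1{2m},\quad\Lambda=C_1\log N,\quad W=\Big\lceil\frac{34mN}{\theta^2}\Big\rceil,\quad d=\Big\lceil\frac{C_0\Lambda}{\theta^2}\Big\rceil,
\]
where $\theta$ will be either $\delta/\sqrt\Lambda$ or $\delta/2$. The universal constant $C_0$ is chosen in Lemma~\ref{lem:code}. The product $mWd$ is bounded by a fixed polynomial in $N$ and $\Lambda$, so we may then fix a universal $C_1$ such that
\begin{equation}\label{eq:Lambda}
\Lambda\ge\max\{64,\ 6+\log(32mWd)\}.
\end{equation}

The constructions have dimensions $n=md$ and $n=md^2$, respectively. Larger dimensions are covered by adding coordinates that vanish on $X$ and do not affect $p$ or $\hat F$. We take $X=[-n^{-1/2},n^{-1/2}]^n$ and $\rho=n^{-1/2}$. Let $w=w(x)$ be the vector $\sqrt n\,x$ with each coordinate clipped to $[-2,2]$. This map is linear on $X+\rho\B$. We write $\Delta$ for the difference between the values of a quantity at two points $x,x'$, so that $\|\Delta w\|^2\le n\|\Delta x\|^2$. For $u,b\in\R^d$, let $[u,b]\triangleq\ip ub/d$.

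\begin{lemma}\label{lem:code}
There is a set $\cU\subset\{\pm1\}^d$ of size $W$ such that
\begin{equation}\label{eq:rip}
\sum_{u\in J}[u,b]^2\le\frac2d\|b\|^2\qquad\text{for all } b\in\R^d\text{ and all } J\subseteq\cU\text{ with }|J|\le32/\theta^2 .
\end{equation}
For $b\in[-2,2]^d$, the set $J(b)\triangleq\{u\in\cU:|[u,b]|>\theta\}$ has at most $8/\theta^2$ elements.
\end{lemma}
\begin{proof}
Let $\Phi$ be a $d\times W$ matrix with independent uniform entries $\pm d^{-1/2}$. If $d\ge Ck\log W$, then with positive probability $\frac12\|z\|^2\le\|\Phi z\|^2\le\frac32\|z\|^2$ for all $z$ with at most $k$ nonzero entries \cite[Section 5]{BDDW}. Since $\log W\le\Lambda$, this applies to $k=\lfloor32/\theta^2\rfloor$ when $C_0$ is large. The columns of $\sqrt d\,\Phi$ are then distinct and satisfy \eqref{eq:rip}. If $|J(b)|>8/\theta^2$, a subset of size $\lfloor8/\theta^2\rfloor+1$ violates \eqref{eq:rip}, because $\|b\|^2\le4d$.
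\end{proof}

The next lemma reduces the KL condition to a Euclidean one.
\begin{lemma}\label{lem:kl}
Let $\Xi=\Xi'\cup\{\circ,\dagger\}$ with $|\Xi'|\le4mWd$, and let $\kappa=1/(8|\Xi'|)$. Suppose $a:\R^n\to\R^{\Xi'}$ satisfies $\|a\|^2\le\frac18$ and $\|\Delta a\|^2\le\|\Delta x\|^2/\Lambda$. Then
\begin{equation}\label{eq:density}
p_x(\xi)=\kappa+a_\xi(x)^2\quad(\xi\in\Xi'),\qquad p_x(\circ)=\tfrac12,\qquad p_x(\dagger)=\tfrac38-\|a(x)\|^2
\end{equation}
defines a density that satisfies Assumption~\ref{asm}(a) with $L_\xi=1$.
\end{lemma}
\begin{proof}
The masses are positive and sum to one. For $r\ge1$, the bound $\log r\le r-1$ gives $(r^2-1)\log r^2\le(r-1)^2(4+\log r^2)$. The masses on $\Xi'$ lie in $[\kappa,1]$, and $t\mapsto\sqrt{\kappa+t^2}$ is $1$-Lipschitz. Hence $\Xi'$ contributes at most $(4+\log(1/\kappa))\|\Delta a\|^2$ to $\KL(p_x,p_{x'})$. The mass of $\dagger$ is at least $\frac14$, so it contributes at most $4(\Delta\|a\|^2)^2\le2\|\Delta a\|^2$. We conclude by \eqref{eq:Lambda}.
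\end{proof}

We now formalize the claim that a round reveals one codeword.
\begin{lemma}\label{lem:info}
Fix a density, and let each scenario carry at most one label $(j,u)\in\{1,\dots,T\}\times\cU$. For each $x$ and $j\le m$, fix a set $J_j(x)\subseteq\cU$ of size at most $8/\theta^2$. Suppose the losses $\hat F_v$ and a function $y_m$, both indexed by $v\in\cU^m$, have the following properties.
\begin{enumerate}[label=(\roman*)]
\item For each $t\le T$, there is a function $F_t$ determined by $v_1,\dots,v_t$ such that $\hat F_v(x,\xi)=F_t(x,\xi)$ whenever $\xi$ has no label $(j,v_j)$ with $j\ge t$ and $v_j\notin J_j(x)$ for all $j>t$.
\item $y_m(x)=[v_m,b]$ for some $b\in[-2,2]^d$ determined by $x$ and $v_1,\dots,v_T$.
\end{enumerate}
Then for every $(T,N)$-scheme there is a $v$ such that $\mathbb P(y_m(\hat x)\le\theta)\ge\frac12$ under the loss $\hat F_v$.
\end{lemma}
\begin{proof}
Draw $v$ uniformly, and fix the internal randomness of the scheme. Consider a simulated run, with the budget enforced, in which the evaluations of round $t$ are answered by $F_t$. In this run, the batch of round $t$ is determined by $v_1,\dots,v_{t-1}$. The points evaluated in round $t$ are determined by $v_1,\dots,v_t$, and the output is determined by $v_1,\dots,v_T$. Consider the following three events.
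\begin{itemize}
\item The batch of some round $t$ contains a label $(j,v_j)$ with $j\ge t$.
\item A point $x$ evaluated in some round $t$ has $v_j\in J_j(x)$ for some $j>t$.
\item The output has $y_m>\theta$.
\end{itemize}
In each case, the codeword being tested is independent of the codewords that determine the test. Conditioning on the latter and summing over the rounds bounds the total probability by
\[
\frac NW+\frac{8mN}{\theta^2W}+\frac8{\theta^2W}\le\frac12 .
\]
If none of the events occurs, then (i) and induction over the evaluations show that the true and simulated runs coincide. Averaging over the internal randomness yields a suitable $v$.
\end{proof}

\subsection{General losses}
\begin{proposition}[{\bf Lower bound for general losses}]\label{prop:lower}
Let $N\ge\max\{T,3\}$ and $n\ge CT^3\log^2N$. There are a set $X$ and a density on a finite set, with $p_x\le10TN\,p_0$ for all $x$, that have the following property. For every $(T,N)$-scheme, some loss gives a normalized instance on which
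\[
\mathbb P\Big(f(\hat x)-f^*\ge\frac c{T^2\sqrt{\log N}}\Big)\ge\frac12 .
\]
\end{proposition}
\begin{proof}
Let $\theta=\delta/\sqrt\Lambda\le\delta/4$ and $n=md=\cO(T^3\log^2N)$. Split $w$ into blocks $w^1,\dots,w^m\in[-2,2]^d$, and set
\[
q=\frac1{128m^3\Lambda},\qquad s=\frac1{80m^2\sqrt\Lambda}.
\]

\emph{(i) The density.} Let $\Xi'=\{1,\dots,T\}\times\cU$, with each element serving as its own label. Define
\[
a_{(j,u)}(x)=\sqrt q\,\chi([u,w^j]),\qquad\text{where }\chi(t)=\min\{1,(4t/\delta-1)_+\}.
\]
The function $\chi$ vanishes for $t\le\delta/4$ and equals one for $t\ge\delta/2$. In each block, at most $16/\theta^2$ entries of $a$ are therefore nonzero at $x$ or at $x'$. By \eqref{eq:rip},
\[
\|\Delta a\|^2\le\frac{32q}{\delta^2d}\|\Delta w\|^2=\frac{\|\Delta w\|^2}{n\Lambda}\le\frac{\|\Delta x\|^2}\Lambda .
\]
Since $a(0)=0$ and $\|w\|^2\le4n$, this also gives $\|a\|^2\le4/\Lambda\le\frac18$. Let $p$ be the density \eqref{eq:density}. As $W\le137m^3N\Lambda$, we have $p_x/p_0\le1+q/\kappa=1+8TWq\le10TN$.

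\emph{(ii) The loss.} Given $v$, let $y_0=1$ and $y_j=[v_j,w^j]$, and put $\phi(t)=(t-\delta)_+$. Let $\psi$ be the odd function that equals $0$ on $[0,\theta]$, $2(t-\theta)$ on $[\theta,2\theta]$, and $t$ on $[2\theta,\infty)$. It is $2$-Lipschitz, with $|\psi(t)|\le|t|$ and $|\psi(t)-t|\le\theta$. A similar flattening hides directions in approximately convex optimization~\cite{SV15}. Here we store the correction to it in a single rare scenario. Define
\begin{align*}
\hat F_v(x,\circ)&=2s\Big[\phi(1-y_1)+\sum_{j=1}^T\phi\big(y_j-\psi(y_{j+1})\big)\Big],\\
\hat F_v(x,(j,v_j))&=\frac{sR_j}{\kappa+q},\qquad\text{where } R_j=\phi(y_j-y_{j+1})-\phi\big(y_j-\psi(y_{j+1})\big),
\end{align*}
and let $\hat F_v$ vanish at all other scenarios.

Suppose that $R_j\ne0$. Then $|y_{j+1}|<2\theta$, and one of the two terms of $R_j$ is positive. This forces $y_j>\delta-2\theta\ge\delta/2$, so that $p_x(j,v_j)=\kappa+q$. Consequently, for all $x$,
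\begin{equation}\label{eq:chain}
f(x)=s\sum_{j=0}^T(y_j-y_{j+1}-\delta)_+ .
\end{equation}
Thus $f$ is convex on $X+\rho\B$. The feasible point with $w^j=v_j$ for all $j$ shows that $f^*=0$.

\emph{(iii) Regularity.} We have $|\hat F_v(x,\circ)|\le8sm\le1$ and $|\hat F_v(x,(j,v_j))|\le s\theta/q=\frac45$. Moreover, $\sum_j(\Delta y_j)^2\le\|\Delta w\|^2/d\le m\|\Delta x\|^2$. It follows that
\[
|\Delta\hat F_v(\bullet,\circ)|\le6s\sum_j|\Delta y_j|\le6sm\|\Delta x\|\le\|\Delta x\|.
\]
Also, $|\Delta R_j|\le2|\Delta y_j|+3|\Delta y_{j+1}|$, and $p_z(j,v_j)\le\kappa+q$ for every $z$. Hence
\[
\|\Delta\hat F_v\|_{L^2(p_z)}^2\le\frac12\|\Delta x\|^2+\frac{s^2}q\sum_j(\Delta R_j)^2\le\Big(\frac12+\frac{25s^2m}q\Big)\|\Delta x\|^2=\|\Delta x\|^2 ,
\]
and the instance is normalized.

\emph{(iv) Hardness.} We apply Lemma~\ref{lem:info} with $J_j(x)=J(w^j)$. If $v_j\notin J_j(x)$ for all $j>t$, then $\psi(y_j)=\phi(y_j)=0$ for these $j$. The terms with $j\ge t$ in the sum defining $\hat F_v(x,\circ)$ then add up to $\phi(y_t)$, so the resulting expression involves only $v_1,\dots,v_t$. The loss at $(j,u)$ also involves only these codewords if $j<t$, and it is zero if $j\ge t$ and $u\ne v_j$. This verifies property (i) of the lemma, and property (ii) is immediate. When $y_m(\hat x)\le\theta$, equation \eqref{eq:chain} gives $f(\hat x)\ge s(1-\theta-m\delta)\ge s/4$.
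\end{proof}

\subsection{Decision-free losses}
A decision-free loss cannot carry the links of the chain, so the density must contain them. Assigning one scenario to every pair of codewords is problematic, since a decision aligned with one codeword would activate $W$ scenarios at once. We avoid this by using matrices as blocks. The optimal $j$th block will be $v_{j-1}v_j^\top$, and the single label $v_j$ then suffices to read both block $j$ and block $j+1$.

\begin{proposition}[{\bf Lower bound for decision-free losses}]\label{prop:lower0}
Let $N\ge\max\{T,3\}$ and $n\ge CT^5\log^2N$. There are a set $X$ and a density on a finite set $\Xi$ that have the following property. For every $(T,N)$-scheme, some loss $h:\Xi\to\{0,1\}$ gives a normalized instance on which
\[
\mathbb P\Big(f(\hat x)-f^*\ge\frac c{T^2\log N}\Big)\ge\frac12 .
\]
\end{proposition}
\begin{proof}
Let $\theta=\delta/2$, $q=1/(16m\Lambda)$, and $n=md^2=\cO(T^5\log^2N)$. Split $w$ into $d\times d$ matrices $w^1,\dots,w^m$, and fix $v_0=(1,\dots,1)\in\R^d$.

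\emph{(i) The density.} The set $\Xi'$ consists of unlabelled scenarios $(0,i,e')$ and of scenarios $(j,u,i,e,e')$ with label $(j,u)$. Here $1\le j\le T$, $u\in\cU$, $1\le i\le d$, and $e,e'\in\{\pm1\}$. We call the first entry the level of the scenario. Define
\begin{align*}
a_{(0,i,e')}&=\sqrt{q/d}\,\big(1-e'[v_0,\col_iw^1]-\delta\big)_+,\\
a_{(j,u,i,e,e')}&=\sqrt{q/d}\,\big(e[u,\row_iw^j]-e'[u,\col_iw^{j+1}]-\delta\big)_+ .
\end{align*}
The second expression vanishes unless $u\in J(\row_iw^j)\cup J(\col_iw^{j+1})$. For fixed $(j,i)$, at most $32/\theta^2$ codewords therefore contribute at $x$ or at $x'$. The cross terms cancel in the sum over signs, and \eqref{eq:rip} gives
\[
\sum_{u,e,e'}(\Delta a_{(j,u,i,e,e')})^2\le\frac{8q}{d^2}\big(\|\row_i\Delta w^j\|^2+\|\col_i\Delta w^{j+1}\|^2\big).
\]
Level zero contributes at most $2q\|\Delta w^1\|^2/d^2$. Each matrix enters at most once through its rows and once through its columns, so
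\[
\|\Delta a\|^2\le\frac{16q}{d^2}\|\Delta w\|^2=\frac{\|\Delta w\|^2}{n\Lambda}\le\frac{\|\Delta x\|^2}\Lambda .
\]
Since $\|a(0)\|^2\le2q\le1/(16\Lambda)$ and $\|w\|^2\le4n$, we also have $\|a\|^2\le(9/4)^2/\Lambda\le\frac18$. Let $p$ be the density \eqref{eq:density}.

\emph{(ii) The loss.} Given $v$, let $h$ be the indicator of the $md$ scenarios $(0,i,v_{1,i})$ and $(j,v_j,i,v_{j-1,i},v_{j+1,i})$. Then
\[
f(x)=md\kappa+\frac qd\sum_{j=0}^T\sum_{i=1}^d(l_{ji}-\delta)_+^2,
\]
where
\[
l_{0i}=1-v_{1,i}[v_0,\col_iw^1],\qquad l_{ji}=v_{j-1,i}[v_j,\row_iw^j]-v_{j+1,i}[v_j,\col_iw^{j+1}]\quad(j\ge1).
\]
Each $l_{ji}$ is affine in $w$, so $f$ is convex on $X+\rho\B$ and the instance is normalized. All $l_{ji}$ vanish at the feasible point with $w^j=v_{j-1}v_j^\top$. Hence $f^*=md\kappa$.

\emph{(iii) Hardness.} Let $y_0=1$ and $y_j=v_{j-1}^\top w^jv_j/d^2$. Then $\frac1d\sum_il_{ji}=y_j-y_{j+1}$, and Jensen's inequality yields
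\begin{equation}\label{eq:chain0}
f(x)-f^*\ge qm\Big(\frac{1-y_m}m-\delta\Big)_+^2=\frac qm\Big(\frac12-y_m\Big)_+^2 .
\end{equation}
We apply Lemma~\ref{lem:info} with $J_j(x)=\emptyset$. For property (i), let $F_t$ equal $h$ on the levels below $t$ and vanish elsewhere. This function is determined by $v_1,\dots,v_t$. Property (ii) holds with $b=(w^m)^\top v_{m-1}/d$. When $y_m(\hat x)\le\theta\le\frac14$, the right side of \eqref{eq:chain0} is at least $1/(256m^2\Lambda)$.
\end{proof}

\section{Minimax rates and their implications}\label{sec:minimax}
We define the minimax error over normalized instances in dimension $n$ by
\[
\mathcal E(n,T,N)\triangleq\sup_{X,\,p,\,\rho}\ \inf_{(T,N)\text{-schemes}}\ \sup_{\hat F}\ \E[f(\hat x)-f^*].
\]
The same quantity with decision-free losses is denoted by $\mathcal E_0(n,T,N)$.

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ such that the following hold for all $T\ge1$ and $N\ge3$.
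\begin{enumerate}[label=(\alph*),itemsep=4pt]
\item If $CT^3\log^2N\le n\le N^{1/C}$, then $\ \dfrac c{T^2\sqrt{\log N}}\le\mathcal E(n,T,N)\le\dfrac C{T^2\sqrt{\log N}}$.
\item If $CT^5\log^2N\le n\le N^{1/C}$, then $\ \dfrac c{T^2\log N}\le\mathcal E_0(n,T,N)\le\dfrac C{T^2\log N}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The lower bounds follow from Propositions~\ref{prop:lower} and~\ref{prop:lower0}. For the upper bound in (a), apply Proposition~\ref{prop:upper} with $S=\lceil T/2\rceil$, $K=\lfloor N/(4nS)\rfloor$, and $\tau=\sqrt N$. Its first term has the required order. Its second term is $\cO(nN^{-1/4})$, and $nN^{-1/4}\le1/n\le T^{-2}(\log N)^{-1/2}$ when $C\ge8$. The upper bound in (b) follows from Proposition~\ref{prop:upper0}, since $2nT\le n^3$.
\end{proof}

\begin{corollary}\label{cor:main}
Consider normalized instances, with accuracy measured in expectation.
\begin{enumerate}[label=(\alph*)]
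\item Let $M\ge30$ and $n\ge C\log^2M$. There is a family of instances satisfying \cite[Assumption 3.1]{WCS}, with ratio bound $M$ and all other constants equal to one, on which every one-round scheme with budget at most $M/10$ has worst-case error at least $c/\sqrt{\log M}$. Hence, for any $\alpha>0$, no one-round scheme has a guarantee of the form $M^{1-\alpha}\operatorname{poly}(n,1/\varepsilon)$.
\item Let $\varepsilon\le c$ and $n\ge C\varepsilon^{-4}$. For accuracy $\varepsilon$ in one round, a budget of $\exp(c\varepsilon^{-2})$ is necessary and a budget of $n^2\exp(C\varepsilon^{-2})$ is sufficient.
\item Fix $k\ge1$, and let $n=\lceil\varepsilon^{-2}\rceil$. As $\varepsilon\to0$, a scheme that guarantees accuracy $\varepsilon$ with budget $(n/\varepsilon)^k$ needs $\Omega\big(\varepsilon^{-1/2}(k\log(1/\varepsilon))^{-1/4}\big)$ rounds.
\end{enumerate}
\end{corollary}
\begin{proof}
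(a) Apply Proposition~\ref{prop:lower} with $T=1$ and $N=\lfloor M/10\rfloor$, and take $\tilde p=p_0$. For the last claim, note that $n$ and $1/\varepsilon$ can both be taken polynomial in $\log M$.

(b) For necessity, apply Proposition~\ref{prop:lower} with $T=1$ and $N=\lfloor\exp(c\varepsilon^{-2})\rfloor$. For sufficiency, apply Proposition~\ref{prop:upper} with $S=1$, with $\log\tau$ of order $\varepsilon^{-2}$, and with $K$ of order $n\tau\varepsilon^{-2}$.

(c) We may assume that $T\le\varepsilon^{-1/2}$. For small $\varepsilon$, Proposition~\ref{prop:lower} then applies with $N=\lceil(n/\varepsilon)^k\rceil$ and gives $T^2\sqrt{\log N}\ge c/\varepsilon$.
\end{proof}

\begin{remark}
The exponential cost of a fixed reference reflects the weak control that the KL divergence has over the tail of the likelihood ratio. Suppose that, in addition, $\int(p_x-p_y)^2/p_y\le L_\xi^2\|x-y\|^2$. On $\cT_x$, this integrand is at least $\tau p_x/4$. Thus \eqref{eq:tail} and Proposition~\ref{prop:upper} hold with $\tau/2$ in place of $\log\tau$, and one round with a polynomial budget suffices.
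\end{remark}

\section{Concluding remarks}
A change of measure turns a decision-dependent problem with a known density into a standard stochastic program. We have shown that, under a KL condition and in the worst case, every scheme with a fixed reference pays at least linearly for the likelihood-ratio bound, even on convex problems. Under Assumption~\ref{asm}, about $\varepsilon^{-1/2}$ changes of reference remove this cost, and in high dimension this number is necessary up to a logarithmic factor for any polynomial budget. In the ranges of Theorem~\ref{thm:main}, the trade-off is determined up to universal constants.

Several questions remain. We have not optimized the dimension thresholds, and we make no claim that the evaluation count in Corollary~\ref{cor:upper} is optimal. The loss in Proposition~\ref{prop:lower} has Lipschitz constant one only in mean square. For losses that are $1$-Lipschitz at every scenario, our results place the minimax error between the two rates of Theorem~\ref{thm:main} in the range of part (b). Finally, the scheme of Proposition~\ref{prop:upper0} searches a net of exponential size, and we do not know whether its rate can be attained in polynomial time.

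\end{document}
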